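# Learning Curves of Support Vector Machines without Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short rigorous derivation of the learning curves of hard margin support vector machines with a continuous inner product kernel. The inputs are uniform on $\{-1,1\}^N$, the teacher is random with the spectrum of the kernel, and there are $\alpha N^l$ examples, where $l$ is any order present in the kernel. The replica solution of Dietrich, Opper and Sompolinsky is exact when $l$ is less than three times the lowest order present, hence always on the linear and quadratic scales. The same proof gives the exact limit for larger $l$ and shows that some restriction is necessary: for a kernel containing all orders, every plateau from the third on lies above the predicted value.

---

Many exact learning curves were first found by the replica method. For the perceptron a number of them have since become theorems [1,2]. Kernel machines are harder, because their features are strongly dependent: $N^l$ monomials are built from only $N$ random signs. Dietrich, Opper and Sompolinsky [3] treated the fields of a support vector machine (SVM) as Gaussian and obtained a free energy for each scale $m=\alpha N^l$ of the number of examples. They concluded that the orders of a rule are learnt one after another, with a plateau of the error in between.

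We know of no earlier proof of this result. Its analogue for least squares has been established by random matrix methods [4]. For maximal margin classifiers, Montanari, Ruan, Saeed and Sohn [5] justified Gaussian features on the linear scale. The closest work is that of Wen, Hu, Lu, Fan and Misiakiewicz [6], on random features with a ridge penalty on the quadratic scale. They found that Hermite polynomials of the teacher's linear fields can survive in the student, and announced an extension to higher scales. Their proof takes over a hundred pages, with two Lindeberg replacements and a leave-one-out analysis that locates the minimizer.

In this letter we treat the hard margin on all scales by one argument, which needs no perturbation theory for the minimizer and no smoothing of the loss. We split *every* candidate student into a part with a Gaussian field and a part taken from a family of negligible entropy. A union bound lets us regard the second part as fixed, and Jensen's inequality then identifies it. Our subject is the main result of [3], namely the free energy and the stepwise learning it implies. The variants considered there (random labels, a linear teacher, inputs with a gap) and the rate of approach to a plateau are not discussed.

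Let $x$ be uniform on $\{-1,1\}^N$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The monomials $\phi_\rho=\prod_{i\in\rho}x_i$ with $|\rho|=j$ span a space $V_j$ of dimension $n_j=\binom Nj$. The kernel is
$$K(x,y)=k(x\cdot y/N)=\sum_\rho\Lambda_{|\rho|}\phi_\rho(x)\phi_\rho(y),$$
where $k$ is continuous on $[-1,1]$, $k(0)=0$, and the eigenvalues $\Lambda_j$ are nonnegative for every $N$. Student and teacher are
$$f=\sum_\rho\sqrt{\Lambda_{|\rho|}}\,w_\rho\phi_\rho,\qquad T_N=\sum_j\sqrt{n_j\Lambda_j}\;t_j,\qquad t_j=n_j^{-1/2}\sum_{|\rho|=j}B_\rho\phi_\rho ,$$
with independent uniform signs $B_\rho$. The label is $\sigma=\operatorname{sign}T_N$, with $\operatorname{sign}0=1$. Given $m$ independent examples $x^\mu$, the SVM minimizes $|w|^2/2m$ subject to $\sigma_\mu f(x^\mu)\ge1$. We call the minimum $U$, with $U=\infty$ if there is no solution. The generalization error is $\epsilon_g=\Pr_x(\sigma f\le0)$.

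If $K(x,(1,\dots,1))$ is averaged over independent signs of mean $z$, the result is $\sum_jn_j\Lambda_jz^j$. This tends to $k(z)$ by the law of large numbers. The coefficients are nonnegative with sum $k(1)$, and $k$ is continuous, so
$$k(z)=\sum_{j\ge1}b_jz^j,\qquad b_j\ge0,\qquad\sum_j|n_j\Lambda_j-b_j|\to0. \tag{1}$$
Fix $l$ with $b_l>0$, let $m/N^l\to\alpha\in(0,\infty)$, and put
$$n=n_l,\qquad a=\alpha\,l!=\lim m/n,\qquad B=k(1),\qquad B^-=\sum_{j<l}b_j,\qquad\tau=\sum_{j>l}b_j .$$
In terms of the order parameters $q=\|f\|^2$ and $R=\langle f,T_N\rangle$, the free energy of [3] becomes, for $N\to\infty$,
$$f_l(q,R,\chi)=\frac\alpha\chi\int_{-\infty}^{1/\sqrt q}\!\Phi\Big(\frac{Rz}{\sqrt{Bq-R^2}}\Big)(1-\sqrt q\,z)^2\,d\Phi(z)+\frac1{2\,l!}\Big(\frac1{\tau-\chi}+\frac1{b_l}\Big)\Big(q-\frac{R^2}{B-\chi}\Big). \tag{2}$$
Here $\Phi$ is the standard normal distribution function. Note that (2) itself requires $b_l>0$.

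To state the limit for general $l$ we need the cost of each order. Cutting the series (1) after degree $2l$ leaves a remainder of mean square $O(N^{-2l-1})$. Hence
$$\sum_{|\rho|>2l}\Lambda_{|\rho|}^2=O(N^{-2l-1}), \tag{3}$$
and each $\Lambda_j$ is a polynomial in $1/N$ up to $O(N^{-l-1/2})$. Thus $\lambda_j=\lim1/(m\Lambda_j)$ exists in $[0,\infty]$. We call the orders in $J=\{j\le l:\lambda_j<\infty\}$ *active*. We have $\lambda_l=1/(ab_l)$, and $\lambda_j=0$ whenever $j<l$ and $b_j>0$. Moreover $\max_{j\notin J}m\Lambda_j\to0$.

Take independent standard Gaussians $Z$ and $g_j$, one for each $j$ with $b_j>0$. In the limiting model the teacher is $T=\sum_j\sqrt{b_j}\,g_j$ and $\sigma=\operatorname{sign}T$. Give the Hermite monomial $\prod_j\mathrm{He}_{\nu_j}(g_j)$ the *weight* $\sum_jj\nu_j$, and let $\mathcal H_d$ be the finite dimensional span of those of weight $d$. For $s\ge0$ and $P=\sum_{j\in J}P_j$ with $P_j\in\mathcal H_j$, define
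$$A=\|(1-\sigma P-sZ)_+\|,\qquad D=A-\frac s{\sqrt a},\qquad F(P,s)=\frac12\sum_{j\in J}\lambda_j\|P_j\|^2+\frac{\lambda_l}2s^2+\frac{D_+^2}{2\tau}. \tag{4}$$
For $\tau=0$ the last term stands for the constraint $D\le0$. The function $F$ is convex. We call its first two terms the penalty. Let $j_0$ be the least $j$ with $b_j>0$.

**Theorem.** *Under the above assumptions the following hold. Limits $N\to\infty$ are in probability over teacher and examples.*

*(i) $F$ has a unique minimizer $(P^*,s^*)$, and $s^*>0$. The energy $U$ tends to $F^*=\min F$. On a new input, the law of $(f,T_N)$ converges, with its second moments, to that of $(P^*+s^*Z,T)$, and $\epsilon_g\to\Pr(\sigma(P^*+s^*Z)<0)$. Higher orders are not learnt: $\sum_{|\rho|>l}\Lambda_{|\rho|}w_\rho^2\to0$.*

*(ii) Let $l<3j_0$. Then (2) has exactly one stationary point with $R^2<Bq$ and $\tau<\chi<\tau+b_l$. It gives the limits of $q$ and $R$, and*
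$$\frac{|w|^2}{2N^l}\to f_l,\qquad\epsilon_g\to\frac1\pi\arccos\frac R{\sqrt{Bq}} .$$
*Lower orders are learnt completely: $\sum_{|\rho|<l}\Lambda_{|\rho|}(w_\rho-cB_\rho)^2\to0$ for a constant $c$.*

*(iii) Let $\alpha\to\infty$ after $N\to\infty$. If $\tau>0$ and $l<3j_0$, the error tends to the plateau*
$$\frac1\pi\arccos\sqrt{\frac{b_1+\dots+b_l}B}. \tag{5}$$
*If $\tau>0$, $l\ge3j_0$ and $b_{3j_0}>0$, it tends to a strictly larger value. If $\tau=0$ and $l<3j_0$, it is asymptotic to $C_0/(l!\,\alpha)$, with $C_0\approx0.5005$.*

The quadratic kernels used as the illustration in [3] are thus described exactly by (2), on both scales. The claim of [3] that (5) holds for all $l$ is false, for instance for $k(z)=e^z-1$ and any $l\ge3$. The reason is of the kind found in [6]: with $N^3$ examples the student can afford the cube of the teacher's linear field.

The proof uses three general tools.

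* *Hypercontractivity* [7]. A polynomial $h$ of degree $d$ on the cube satisfies $\|h\|_p\le(p-1)^{d/2}\|h\|$ for $p\ge2$.
* *Concentration* [8]. Let $Y$ be a function of independent variables, $Y^\mu$ its value after the $\mu$th one is resampled, and $E'$ the average over the new variable. If $\sum_\mu E'(Y^\mu-Y)_+^2\le v$ always, then $\operatorname{Var}Y\le v$ and $\Pr(Y<EY-\eta)\le e^{-\eta^2/4v}$.
* *Gordon's comparison* [9]. Let the matrix $G$ and the vectors $\xi,\zeta$ have independent standard Gaussian entries, let $u$ be fixed, and let $r,v$ range over compact convex sets. Put $X=\min_r\max_vv\cdot(u-Gr)$ and $X'=\min_r\max_v[v\cdot(u-|r|\xi)-|v|\,\zeta\cdot r]$. Then $\Pr(|X-y|>\eta)\le2\Pr(|X'-y|\ge\eta)$ for all $y$ and $\eta>0$.

Constants $C$ do not depend on $N$, and "w.h.p." means with probability tending to one.

We begin with the minimization of (4). It is useful to admit *generalized* competitors. In these, $P_j$ is any square integrable random variable orthogonal to all Hermite monomials of weight other than $j$, and $Z$ remains independent of everything else.

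**Lemma 1.** *$F$ has a minimizer $(P^*,s^*)$ with $s^*>0$. Every generalized competitor with $F\le F^*$ has $P=P^*$ and $s=s^*$.*

*Proof.* $F$ is finite somewhere. For $\tau=0$, take $(P,s)$ to be a large multiple of $(T,\eta)$ with $\eta$ small. This gives $D<0$, because $\|(-|T|-\eta Z)_+\|=o(\eta)$.

On a sublevel set of $F$ the quantities $s$, $P_l$ and $A$ are bounded. So is $P-P_l$, since $\|(-\sigma H)_+\|>0$ for every nonzero polynomial $H$ in the $g_j$ with $j<l$: given these variables, both labels have positive probability. Hence a minimizer exists.

At $s=0$ we have $D=A>0$, since a polynomial with $|P|\ge1$ has constant sign. For $\tau=0$ this excludes $s=0$. For $\tau>0$ it is excluded because there $\partial_sD=-1/\sqrt a$, while the penalty has zero derivative.

Conditioning on $g$ maps a generalized $P_j$ into $\mathcal H_j$ and does not increase $F$, by Jensen's inequality. So a generalized competitor with $F\le F^*$ is a minimizer, as is the whole segment joining it to $(P^*,s^*)$. By strict convexity of squares, $s$ and the penalty are constant on this segment. Also $D\ge0$ on it, since otherwise we could lower $s$. Hence $A$ is constant too. Equality in the convexity of $A$ requires that $1-\sigma P-s^*Z$ and $1-\sigma P^*-s^*Z$ almost surely do not have opposite signs. As $Z$ is independent and has full support, $P=P^*$. ∎

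We next turn to the kernel matrix $\mathbf K=\sum_jn_j\Lambda_jG_j$ of the examples. Here $G_j$ is the Gram matrix of the unit vectors $z_\mu=n_j^{-1/2}(\phi_\rho(x^\mu))_{|\rho|=j}$. Let $\mathbf K'$ be the part of this sum with $j\notin J$. That it acts as a ridge was seen in [3,4].

**Lemma 2.** *W.h.p., for all $h$ of degree at most $l$ and all $c\in\mathbb R^m$,*
$$\frac1m\sum_\mu h(x^\mu)^2\le C\|h\|^2,\qquad\|\mathbf K'-\tau I\|_{\rm op}=o(1),\qquad|c|^2\le C\Big(c^T\mathbf Kc+\frac{|c|_1^2}m\Big). \tag{6}$$

*Proof.* Fix $j$ and $p\le m$. Call a vector $p$-sparse if it has length at most one and at most $p$ nonzero entries. Let $\Delta$ be the maximum of $|c^T(G_j-I)c|$ over such vectors, and put $\theta_p=(p/m)^{1/4}(m/n_j)^{1/2}$. Following the method of [10], we show that w.h.p.
$$\Delta\le C(\theta_p+\theta_p^2+m^{-1/4}). \tag{7}$$

Fix a set $S$ of examples. For $i\le p$ let $X_i$ be the maximum of $(\sum_{\mu\in S}c_\mu z_\mu)\cdot(\sum_{\mu\notin S}d_\mu z_\mu)$ over $i$-sparse $c,d$. For each support of size at most $i$ choose an $i/8m$-net of its unit ball. Altogether this gives at most $(em/i)^i(24m/i)^i$ points. For a net point $d$ supported on one side of the partition, put $v=\sum d_\mu z_\mu$. Call an index $\mu$ on the other side *exceptional* if
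$$|z_\mu\cdot v|>C_1(m/i)^{1/4}|v|/\sqrt{n_j}.$$
Given $v$, these events are independent. Each has probability at most $CC_1^{-24}(i/m)^6$, by hypercontractivity for the 24th moment. More than $i/2$ of them occur with probability at most $(2eCC_1^{-24}(i/m)^5)^{i/2}$. For large $C_1$, the probability that this happens for some $i$ and some net point is at most $\sum_{i=1}^m(i/4m)^{i/2}=O(m^{-1/2})$.

Otherwise, take a maximizing pair $c,d$. Move $d$ to the net and delete the nonexceptional entries of $c$. Then move the remaining $c$ to the net on its support and delete the nonexceptional entries of $d$. Since $|v|^2\le1+\Delta$, we get
$$(1-i/4m)X_i\le X_{\lfloor i/2\rfloor}+2C_1\theta_i\sqrt{1+\Delta}.$$
Iteration gives $X_p\le C\theta_p\sqrt{1+\Delta}$. By Markov's inequality this holds w.h.p. for all but a fraction $m^{-1/4}$ of the sets $S$. For the others $X_p\le1+\Delta$. Now $c^T(G_j-I)c$ is four times the average over $S$ of the bilinear form with $d=c$. Thus $\Delta\le C\theta_p\sqrt{1+\Delta}+4m^{-1/4}(1+\Delta)$, which proves (7).

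With $p=m$ we obtain $\|G_j\|_{\rm op}\le Cm/n_j$ for $j\le l$. This gives the first claim, and shows that inactive orders $j\le l$ contribute $o(1)$ to $\mathbf K'$. It also gives $\|G_j-I\|_{\rm op}\to0$ for $l<j\le2l$. By (3), the off-diagonal part of the orders $j>2l$ has mean squared Frobenius norm $O(1/N)$. Together with (1), this is the second claim.

For the third, take $j=l$ and let $p$ be a small fixed fraction of $m$, so that $\Delta\le1/2$. As in [11], sort $c$ by decreasing modulus and cut it into blocks $c^1,c^2,\dots$ of length $p$. Then $\sum_{i\ge2}|c^i|\le|c|_1/\sqrt p$. Hence $|c|\le|c^1|+|c|_1/\sqrt p$ and $|c^1|\le\sqrt2\,|\sum c_\mu z_\mu|+\sqrt3\,|c|_1/\sqrt p$. Finally $\mathbf K\succeq n\Lambda_lG_l$, and $n\Lambda_l\to b_l>0$. ∎

We now ask which polynomials have Gaussian fields. For $r=\sum r_\rho\phi_\rho\in V_j$ and $1\le p<j$, let $r^{(p)}$ be the $N^p\times N^{j-p}$ matrix whose entry is $r_{\{i_1,\dots,i_j\}}$ for distinct indices and zero otherwise. Let $[r]$ be the maximum of $|y^Tr^{(p)}y'|$ over $p$ and over $y,y'$ in fixed minimal $1/4$-nets of the unit spheres. Then $\|r^{(p)}\|_{\rm op}\le2[r]$. For $j=1$ put $[r]=\max_i|r_{\{i\}}|$. In both cases
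$$[r]=\max_{u\in\mathcal T_j}|\langle r,u\rangle|,\qquad\mathcal T_j\subset V_j,\qquad\|u\|^2\le j!,\qquad\log|\mathcal T_j|=O(N^{j-1}\log N). \tag{8}$$
A sequence of bounded norm is *flat* if $[r]\to0$. By Hoeffding's inequality, $\Pr([t_j]>\eta)\le2|\mathcal T_j|e^{-\eta^2n_j/(2\,j!)}$, which is summable in $N$. So almost surely every $t_j$ with $j\ge1$ is flat. From now on we fix such a sequence of teachers.

The next lemma is a version for the cube of known criteria for normality and independence of polynomial chaos [12].

**Lemma 3.** *(a) Let $r\in V_j$ be flat. Let $h\perp r$ have bounded degree and norm, and let its components of degree above $j$ be flat. Then $Ee^{\mathrm i(r+h)}=e^{-\|r\|^2/2}Ee^{\mathrm ih}+o(1)$.*

*(b) If $H$ is a Hermite monomial of weight $d$, the $L^2$ distance from $H(t_1,t_2,\dots)$ to $V_d$ tends to zero.*

*Proof.* Let $\partial_ih$ be half the difference of the values of $h$ at $x_i=1$ and $x_i=-1$. The operator $\mathcal L=\sum_ix_i\partial_i$ equals $j$ on $V_j$. Put
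$$\Gamma(r,h)=\sum_i\partial_ir\,\partial_ih=\sum_{\rho,\rho'}|\rho\cap\rho'|\,r_\rho h_{\rho'}\phi_{\rho\triangle\rho'}.$$
Suppose $h\in V_{j'}$ with $j'\le j$. The coefficients of the terms with $|\rho\cap\rho'|=p<j$ arise from $(r^{(p)})^Th^{(p)}$ by deleting entries with repeated indices and symmetrizing, up to a constant factor. (For $p=j'$, $h^{(p)}$ is a column.) This matrix has Frobenius norm at most $C[r]\|h\|$. The terms with $p=j$ sum to $j\langle r,h\rangle$. Therefore
$$\|\Gamma(r,h)-j\langle r,h\rangle\|\le C[r]\|h\|,\qquad\max_i\|\partial_ir\|\le2[r], \tag{9}$$
where the second bound comes from the rows of $r^{(1)}$ and is trivial for $j=1$.

For (a), let $y=\xi r+h$ with $0\le\xi\le1$, and $\psi(\xi)=Ee^{\mathrm iy}$. We have
$$jE[re^{\mathrm iy}]=\sum_iE[\partial_ir\,\partial_ie^{\mathrm iy}],\qquad|\partial_ie^{\mathrm iy}-\mathrm ie^{\mathrm iy}\partial_iy|\le(\partial_iy)^2.$$
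The total error from the second relation is at most $\max_i\|\partial_ir\|\sum_i\|\partial_iy\|_4^2\le C[r]$. So, uniformly in $\xi$,
$$\psi'=-j^{-1}E[\Gamma(r,y)e^{\mathrm iy}]+o(1)=-\xi\|r\|^2\psi+o(1).$$
Here we used (9), with the roles exchanged for the components of $h$ of degree above $j$. Integration proves (a).

For (b), flipping $x_i$ changes $t_j$ by $-2x_i\partial_it_j$. With subscripts for derivatives of $H$, Taylor's formula gives
$$\mathcal LH(t)=\sum_jjt_jH_j(t)-\sum_{j,j'}H_{jj'}(t)\Gamma(t_j,t_{j'})+\text{remainder}.$$
By Hölder's inequality and hypercontractivity the remainder has norm at most $C\sum_{i,j}\|\partial_it_j\|^3\to0$, where $j$ runs over the variables of $H$. By (9), $\Gamma(t_j,t_{j'})\to j\delta_{jj'}$ in $L^2$, hence in $L^4$. Hermite's differential equation now yields $\|(\mathcal L-d)H(t)\|\to0$, and the eigenvalues of $\mathcal L$ are integers. ∎

By (a) and induction, the $t_j$ converge in law to independent standard Gaussians. By (1) and truncation in $L^2$, $T_N$ converges to $T$ jointly with them.

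We come to the central step. Let $V=\bigoplus_{j\in J}V_j$ and $\delta=N^{-1/4}$. For $h\in V$, define $D_N(h,s)$ like $D$, with $h(x)$ in place of $P$ and with the true label. Put
$$\bar D(h,s)=\min_{0\le s'\le s}D_N(h,s')_+,\qquad\mathcal E(h)^2=\frac1m\sum_\mu(1-\sigma_\mu h(x^\mu))_+^2,$$
$$\mathcal R(h,s)=\{r\in V_l:\ r\perp h,\ r\perp t_l,\ \|r\|\le s,\ [r]\le\delta\}.$$
The function $\bar D$ is Lipschitz. By (6), so is $\mathcal E$ on $V$, w.h.p.

**Lemma 4.** *Fix $M$. (a) For nonrandom $h\in V$ and $s$ with $\|h\|,s\le M$, the difference $\min_{r\in\mathcal R(h,s)}\mathcal E(h+r)^2-\bar D(h,s)^2$ tends to zero in probability.*

*(b) W.h.p., every $f\in V$ with $\|f\|\le M$ can be written as $f=h+r$, with $r\in\mathcal R(h,\|r\|)$ and $\mathcal E(f)^2\ge\bar D(h,\|r\|)^2-o(1)$. The error term is uniform in $f$.*

*Proof.* Fix $\eta\in(0,1)$. Choose an $\eta$-net of $\mathcal R(h,s)$ which contains $0$ and has $e^{O(n)}$ points. Let $Y(h,s)$ be the minimum of $\mathcal E(h+r)^2$ over this net. Let $\tilde Y$ be the same minimum with $r(x^\mu)$ replaced by $\langle r,\gamma^\mu\rangle$, where the $\gamma^\mu$ are independent standard Gaussian vectors in $V_l$. The estimates below hold along every sequence $(h,s)$, and hence uniformly.

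First, $EY-E\tilde Y\to0$. We use a finite temperature argument in the manner of [13]. Replacing a minimum by $-(\beta m)^{-1}\log\sum_re^{-\beta m\mathcal E(h+r)^2}$ changes it by $O(1/\beta)$. Now exchange the examples one at a time. Each exchange changes the mean by $(\beta m)^{-1}(E\log W-E\log\tilde W)$. Here $W$ is the average of $e^{-\beta(1-\sigma(h+r)(x))_+^2}$ over the Gibbs measure on $r$ defined by the other examples, and $\tilde W$ is its Gaussian counterpart.

Condition on the other examples. The $p$th moment of $W$ involves $p$ elements of $\mathcal R(h,s)$. Their linear combinations are flat and orthogonal to $h$ and to all $t_j$. By Lemma 3(a) and truncation of $T_N$, their fields are asymptotically jointly Gaussian and independent of $(h,T_N)$. Since $T$ has no atom at zero, $EW^p-E\tilde W^p\to0$, uniformly in the Gibbs measure. By Weierstrass' theorem the same holds for every continuous function on $[0,1]$. It holds for the logarithm too, because $-\log W$ and $-\log\tilde W$ are bounded in $L^2$ by Jensen's inequality and hypercontractivity. Sum over the $m$ exchanges, let $N\to\infty$, and then $\beta\to\infty$.

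Next we compute $\tilde Y$. Put $u_\mu=1-\sigma_\mu h(x^\mu)$ and absorb the labels into the $\gamma^\mu$, which form the rows of a Gaussian matrix $G$ independent of $u$. Drop the net and the condition $[r]\le\delta$ for the moment. We must then minimize
$$|(u-Gr)_+|=\max_{v\ge0,\,|v|\le1}v\cdot(u-Gr)$$
over a ball of radius $s$ and dimension at least $n-2$. In Gordon's comparison problem the maximum over $v$ is at least $(|(u-|r|\xi)_+|-|r||\zeta|)_+$, with equality when $r$ points along $\zeta$. By the law of large numbers, the minimum divided by $\sqrt m$ is therefore $\bar D(h,s)+o(1)$ in probability.

The minimizer of least norm has a rotation invariant law. By (8) it violates $[r]\le\delta$ with probability at most $2|\mathcal T_l|e^{-n\delta^2/C}\to0$. Returning to the net costs $C\eta$, because $\|G\|_{\rm op}\le C\sqrt m$ w.h.p. Since $\tilde Y\le\mathcal E(h)^2$ is bounded in $L^2$, we conclude that
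$$|EY(h,s)-\bar D(h,s)^2|\le C\eta+o(1), \tag{10}$$
with $C$ independent of $\eta$.

Resampling one example raises $Y$ by at most $1/m$ times the loss of the old minimizer on the new example. By hypercontractivity the concentration bound applies with $v=C/m$:
$$\operatorname{Var}Y\le C/m,\qquad\Pr(Y<EY-\eta)\le e^{-\eta^2m/C}. \tag{11}$$
As $\eta$ is arbitrary, (a) follows.

For (b) we use the greedy construction of Frieze and Kannan [14]. Start with the space spanned by $t_l$ and the active $V_j$ with $j<l$. Let $h$ be the projection of $f$ on it, so that $r=f-h\in V_l$. As long as $|\langle r,u\rangle|>\delta$ for some $u\in\mathcal T_l$, adjoin $u$ to the space and project again. Each step raises $\|h\|^2$ by at least $\delta^2/l!$, so there are $O(\sqrt N)$ steps.

By (8) the final space is one of $e^{o(n)}$ nonrandom spaces, each of dimension $o(n)$. Take an $\eta$-net of the ball of radius $M$ in each of them, and an $\eta$-grid for $s$ in $[0,M]$. This gives only $e^{o(n)}$ pairs $(h',s)$. By (10) and (11), w.h.p. all of them satisfy $Y(h',s)\ge\bar D(h',s)^2-C\eta$. Given $f$, choose $h'$ within $\eta$ of $h$ in the same space, and round $\|r\|$ up to $s$. Since $r$ is orthogonal to the whole space, $r\in\mathcal R(h',s)$. The Lipschitz bounds give $\mathcal E(f)^2\ge\bar D(h,\|r\|)^2-C\eta$. ∎

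We can now prove part (i) of the theorem. Fix $M>\|P^*\|+s^*$, and let $h^\circ$ be the sum over $j\in J$ of the projections of $P_j^*(t)$ on $V_j$. By Lemma 3, $\|h_j^\circ\|\to\|P_j^*\|$ and $D_N(h^\circ,s^*)\to D(P^*,s^*)$. Put $\tau_N=\tau+\varepsilon_N$. We let $\varepsilon_N\downarrow0$ so slowly that the error in the last limit, and those in (6), in Lemma 4(b), and in Lemma 4(a) for $(h^\circ,s^*)$, are w.h.p. $o(\varepsilon_N)$. On $V$ define the convex function
$$L(h)=Q(h)+\frac{\mathcal E(h)^2}{2\tau_N},\qquad Q(h)=\sum_{j\in J}\frac{\|h_j\|^2}{2m\Lambda_j}.$$
Lemma 4(a) supplies $f^\circ=h^\circ+r$ with $\|f^\circ\|<M$ and $L(f^\circ)\le F^*+o(1)$. The rest of the argument is deterministic, along any sequence of training sets for which these estimates hold.

The hard margin is handled through its dual variables, an idea also used in [5]. Suppose that $U>v$ for a fixed $v>F^*$. The optimal $|w|$ is the inverse distance from the origin to the convex hull of the labelled feature vectors. So there are $\alpha_\mu\ge0$ with $\sum\alpha_\mu=2mv$ such that $c_\mu=\sigma_\mu\alpha_\mu$ satisfies $c^T\mathbf Kc\le2mv$. By (6), $|c|^2\le Cm$. We use $y_+^2/2\tau_N\ge\alpha_\mu y-\tau_N\alpha_\mu^2/2$ for each example and minimize over the active weights. This gives
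$$mL(f^\circ)\ge\sum_\mu\alpha_\mu-\tfrac12c^T(\mathbf K-\mathbf K'+\tau_NI)c\ge mv-C\varepsilon_Nm,$$
which is impossible for large $N$. Hence $U\le F^*+o(1)$, and in particular the SVM exists.

Write its solution as $\hat f+f'$, where $\hat f\in V$ and $f'$ carries the inactive weights $w'$. The margin constraints give $m\mathcal E(\hat f)^2\le\sum_\mu f'(x^\mu)^2\le\tau_N|w'|^2$. Therefore
$$L(\hat f)\le U\le F^*+o(1),\qquad\|f'\|^2\le2U\max_{j\notin J}m\Lambda_j\to0. \tag{12}$$

Consider any sequence $\tilde f\in V$ with $\|\tilde f\|\le M$ and $L(\tilde f)\le F^*+o(1)$. Split it as $h+r$ by Lemma 4(b). For some $s\le\|r\|$,
$$Q(h)+\frac{\|r\|^2}{2m\Lambda_l}+\frac{D_N(h,s)_+^2}{2\tau_N}\le L(\tilde f)+o(1). \tag{13}$$
Pass to a subsequence on which $s\to s_0$ and $\|r\|\to s_1$, and on which the components $h_j$ converge in law, jointly with the $t_i$ and $T_N$, to variables $P_j$. Joint moments of the $h_j$ and $t_i$ converge too, by hypercontractivity. Lemma 3(b) then shows that the $P_j$ form a generalized competitor. The lower limit of the left side of (13) is at least $F(P,s_0)+\lambda_l(s_1^2-s_0^2)/2$, also when $\tau=0$. Lemma 1 forces $P=P^*$ and $s_0=s_1=s^*$. This applies within every subsequence, so
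$$\|h-P^*(t)\|\to0,\qquad\|r\|\to s^*,\qquad L(\tilde f)\to F^*. \tag{14}$$

In particular $\lim\|\tilde f\|<M$. If $\|\hat f\|>M$ infinitely often, the points of norm $M$ on the segments from $f^\circ$ to $\hat f$ would contradict this, since $L$ is convex. So (14) applies to $\hat f$. By (12), $U\to F^*$, and the SVM equals $P^*(t)+r$ up to $o(1)$ in $L^2$. Here $r$ is flat and orthogonal to $t_l$, so by Lemma 3(a) it converges to $s^*Z$, independently of the teacher's fields. Second moments converge because $\hat f$ is bounded in $L^4$. The error converges because $s^*>0$. This proves (i).

It remains to evaluate the finite dimensional problem. The function $F$ is invariant under $P(g)\mapsto-P(-g)$, so $P^*$ is odd. An odd Hermite monomial which is not linear has weight at least $3j_0$. For $l<3j_0$ the polynomial $P^*$ is therefore linear. Put $T^-=\sum_{j<l}\sqrt{b_j}\,g_j$. Conditioning on $T^-$ and the $g_j$ with $j\ge l$ does not increase $F$, so
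$$P^*=cT^-+c'g_l,\qquad q=c^2B^-+c'^2+s^2,\qquad R=cB^-+c'\sqrt{b_l}. \tag{15}$$
(If $B^-=0$ the variable $c$ is omitted.) With (14) this proves the claim on the lower orders. Student and teacher are now jointly Gaussian. This gives the arccosine formula, and identifies the first term of (2) as $\alpha A^2/2\chi$.

Among the points $(c,c',s)$ with $s>0$, the minimizer is characterized by
$$\nabla(\text{penalty})+\nu\nabla D=0,\qquad D=\tau\nu,\qquad\nu>0.$$
For $\tau=0$, $\nu$ is a Lagrange multiplier, which exists because $D<0$ somewhere. It is nonzero because the penalty increases with $s$. Put $\chi=A/\nu$. Then these conditions say exactly that $\chi>\tau$ and that
$$\Psi=\frac{A^2}{2\chi}+\frac1{2a}\Big[\frac{c'^2+s^2}{b_l}-\frac{s^2}{\chi-\tau}\Big]$$
is stationary in $(c,c',s,\chi)$. At that point $\Psi=F^*$. Since $\partial_sA^2>0$, the equation for $s$ gives $\kappa:=1/(\chi-\tau)-1/b_l>0$.

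Eliminating $s$ by (15), the bracket becomes $-\kappa q+\kappa B^-c^2+c'^2/(\chi-\tau)$. At fixed $q$ and $R$ it has a single stationary point in $(c,c')$, with value $-\kappa\,(q-R^2/(B-\chi))$. This turns $\alpha\Psi$ into (2). Conversely, a stationary point of (2) in the stated range determines $c$, $c'$ and $s^2$ in this way. The equation for $\chi$ reads $s^2=aA^2(\chi-\tau)^2/\chi^2>0$, so we recover the conditions for the unique minimizer. This proves (ii).

We next let $\alpha\to\infty$ with $\tau>0$. Replacing $Z$ by $\sigma Z$, we have $A=\|(1-\sigma(P+sZ))_+\|$. Put $S=\sum_{j\le l}\sqrt{b_j}\,g_j$. Given $Z$ and the $g_j$ with $j\le l$, the label is $+1$ with probability $\Phi(S/\sqrt\tau)\in(0,1)$. Hence $A^2$ is strictly convex in $(P,s)$, and $A$ grows linearly at infinity. The bound $F^*\le F(0,0)$ gives $A\le1+s^*/\sqrt a$, so the minimizers stay bounded. All active $\lambda_j$ tend to zero. Thus $(P^*,s^*)$ tends to the minimizer of $A$, which has the form $(P_\infty,0)$ by Jensen's inequality. Since $E\sigma S>0$, we have $P_\infty\ne0$, and the error tends to $\Pr(\sigma P_\infty<0)$.

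The unique best classifier based on the $g_j$ with $j\le l$ is $\operatorname{sign}S$, and its error is (5). If $l<3j_0$, then $P_\infty$ is linear, and conditioning on $(S,T)$ shows that it is a positive multiple of $S$. So the plateau is (5).

Now let $l\ge3j_0$ and $b_{3j_0}>0$, and suppose that the plateau were still (5). Then $P_\infty$ has the sign of $S$, so it vanishes on $S=0$ and is divisible by $S$. Since $S$ contains $g_l$, comparison of weights gives $P_\infty=cS$ with $c>0$. Put $\psi(S)=E[\sigma(1-c\sigma S)_+\mid S]$. The function $A^2$ is stationary in the admissible directions $S$ and $\mathrm{He}_3(g_{j_0})$. As $E[\mathrm{He}_3(g_{j_0})\mid S]$ is a nonzero multiple of $\mathrm{He}_3(S/\|S\|)$, this means
$$E\,\psi(S)S=E\,\psi(S)S^3=0. \tag{16}$$
The function $\psi$ is odd. On $[0,1/c]$ it equals $2\Phi(S/\sqrt\tau)-1-cS$, which is strictly concave and vanishes at zero. From $1/c$ on it is negative. So for some $S_0\ge0$ we have $\psi(S)\,S\,(S_0^2-S^2)>0$ almost surely, contradicting (16). The plateau lies strictly above (5).

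Finally, let $\tau=0$ and $l<3j_0$. Write $P=ug+vg'$, where $g=T/\sqrt B$ and $g'$ is a standard Gaussian independent of $g$ (with $v=0$ if $B^-=0$). Put $y^2=s^2+v^2$. The constraint becomes
$$A^2=E(1-u|g|-yZ)_+^2\le s^2/a.$$
Normalizing the vector $(1,u,y)$ shows that, as $a\to\infty$, this forces $u>0$ and $(1+y)/u\to0$, uniformly over feasible points. Integrating over $u|g|$ then gives
$$A^2\sim\sqrt{\frac2\pi}\,\frac{E(1+yZ)_+^3}{3u},\qquad c'^2+s^2\sim\frac{b_l}Bu^2.$$
To leading order we must therefore minimize $u$, that is, minimize $E(1+yZ)_+^3/s^2$ over $y\ge s>0$. The unique minimum is at $y=s=1/\theta$, where $\theta\approx0.6388$ is the positive root of $\theta^3\Phi(\theta)=(1-\theta^2)\Phi'(\theta)$. Hence
$$\epsilon_g=\frac1\pi\arctan\frac yu\sim\frac{C_0}{l!\,\alpha},\qquad C_0=\frac3{\sqrt{2\pi}\,E(\theta+Z)_+^3}\approx0.5005,$$
in agreement with the constant reported in [3]. This completes the proof of (iii). ∎

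---

[1] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).

[2] A. Montanari, F. Ruan, Y. Sohn and J. Yan, arXiv:1911.01544.

[3] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999).

[4] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, Ann. Statist. **49**, 1029 (2021); T. Misiakiewicz, arXiv:2204.10425; L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu and J. Pennington, arXiv:2205.14846.

[5] A. Montanari, F. Ruan, B. Saeed and Y. Sohn, arXiv:2310.00176.

[6] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, arXiv:2512.03325.

[7] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.

[8] S. Boucheron, G. Lugosi and P. Massart, Ann. Probab. **31**, 1583 (2003). The variance bound is the Efron–Stein inequality.

[9] Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988). The two-sided convex form is from C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015).

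[10] O. Guédon, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, arXiv:1509.02322.

[11] E. J. Candès, J. Romberg and T. Tao, Commun. Pure Appl. Math. **59**, 1207 (2006).

[12] P. de Jong, J. Multivariate Anal. **34**, 275 (1990); D. Nualart and S. Ortiz-Latorre, Stoch. Proc. Appl. **118**, 614 (2008); I. Nourdin and J. Rosiński, Ann. Probab. **42**, 497 (2014).

[13] A. Montanari and B. Saeed, arXiv:2202.08832.

[14] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).
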